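# A DENSITY PROOF OF THE JOLY–LAURENT STABILITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Joly and Laurent proved that a convex minimization problem, with perturbations in a locally convex space, is inf-dif-stable under three conditions: its value is finite, one section of the perturbation functional is quasi-continuous, and the origin is united with the domain of the value functional. We give a short proof of this theorem. It uses one separation of a point from a closed convex cone, and the fact that a segment with its ends on opposite sides of a hyperplane meets that hyperplane.*

*The first part contains the proof. The second part treats finite dimensional perturbations and horizontal perturbations.*

## INTRODUCTION

This note gives a simpler proof of the main theorem of J. L. Joly and P. J. Laurent [5, (1.7.7)]. That theorem provides a subgradient at $0$ for the value functional $h$ of a perturbed convex problem, and hence a solution of the dual problem with no duality gap. Its hypotheses, recalled in § 1.3, cover both the usual continuity condition and the relative interior condition of finite dimensional theory.

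The proof in [5] proceeds by establishing regularity of $h$. Points are adjoined one at a time to the epigraph of a quasi-continuous majorant, until the epigraph of $h$ is seen to have a relative interior. A separation inside the flat spanned by $\operatorname{dom}(h)$, lifted by means of a supplementary subspace, then places $0$ in the relative interior of $\operatorname{dom}(h)$. The subdifferentiability theorem for continuous convex functionals gives a subgradient on that flat. Finally this subgradient is extended to the whole space.

The later treatments known to me, those of M. Moussaoui and M. Volle [6] and C. Zălinescu [10, §§ 2.2, 2.7], also begin by proving that $h$ is quasi-continuous. (For these two works I rely on recollection, and on the statements in [4, Lemmas 3.3 and 3.4].)

The proof below needs none of these four steps. If $h$ has no subgradient at $0$, the cone generated by its strict epigraph is dense in a linear subspace. This density survives intersection with a closed flat of finite codimension. The cone must then contain two opposite points, which is impossible. We never prove that $h$ is continuous anywhere or that any set has an interior point, and no linear functional has to be extended.

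The ingredients are old. The density lemma is due to H. Yamabe [9] for normed spaces, and to I. Singer [8] for topological vector spaces; see also F. Deutsch [3]. Its few lines of proof are included, with no claim of novelty. Passing from the absence of proper separation to a cone whose closure is a subspace is the basic observation on the quasi-relative interior of J. M. Borwein and A. S. Lewis [1]. Cones generated by the epigraph of $h$ are used in this way by R. I. Boţ and E. R. Csetnek [2]. The contribution here is to obtain the Joly–Laurent theorem by applying Yamabe's lemma to such a cone, an argument I have not met elsewhere.

The first part gives the definitions, the lemma and the theorem. The second part derives two known special cases. No result of [5] is used.

## DENSITY AND STABILITY

### 1.1. Definitions and notations

All spaces are real. Let $X$ be a vector space, and let $U$ be a locally convex Hausdorff space with topological dual $V$ and pairing $(u,v)$. Let $\varphi : X\times U\to\bar R$ be convex. (In [5] it is also proper and lower semi-continuous; we shall not need this.) Put

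$$h(u)=\inf_{x\in X}\varphi(x,u),\qquad \operatorname{dom}(h)=\{u\in U \mid h(u)<+\infty\}.$$

The strict epigraph $\{[u,t]\in U\times R\mid h(u)<t\}$ is convex, being a projection of the strict epigraph of $\varphi$. The functional $h$ is allowed to take the value $-\infty$. The minimization problem and its dual are

$$(P)\quad \alpha=h(0),\qquad\qquad (Q)\quad \beta=\inf_{v\in V}h^*(v),$$

where $h^*(v)=\sup_{u}\big((u,v)-h(u)\big)$. The next three definitions come from [5].

(1.1.1) *Definition*

The problem $(P)$ is *inf-dif-stable* if $h(0)$ is finite and some $v_0\in V$ satisfies

$$\lim_{\lambda\downarrow0}\frac{h(\lambda u)-h(0)}{\lambda}\geqslant(u,v_0),\quad\text{for all }u\in U .$$

It is enough that $h(0)$ be finite and that $v_0$ be a subgradient of $h$ at $0$:

$$h(u)\geqslant h(0)+(u,v_0),\quad\text{for all }u\in U. \tag{1.1.2}$$

Since $h^*\geqslant-h(0)$ everywhere, (1.1.2) also shows that $v_0$ solves $(Q)$ and that $-\beta=\alpha$.

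(1.1.3) *Definition*

A convex functional on $U$ is *quasi-continuous* if its domain spans a closed flat (affine subspace) $L$ of finite codimension, the domain has non-empty interior relative to $L$, and the restriction of the functional to $L$ is continuous at the points of this relative interior.

(1.1.4) *Definition*

Two convex sets are *united* if every closed hyperplane separating them contains both.

In particular, if $\{0\}$ and $\operatorname{dom}(h)$ are united, then for every $v\in V$,

$$(u,v)\leqslant0\ \text{ on }\operatorname{dom}(h)\quad\text{implies}\quad (u,v)=0\ \text{ on }\operatorname{dom}(h). \tag{1.1.5}$$

Indeed, if $v\neq0$, its kernel is a closed hyperplane separating the two sets.

We use two textbook facts about a locally convex Hausdorff space $Z$.

(1.1.6) If $E\subset Z$ is a non-empty closed convex cone and $z\notin E$, there is a continuous linear functional $\ell$ with $\ell\geqslant0$ on $E$ and $\ell(z)<0$.

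(1.1.7) A closed flat of finite codimension in $Z$ is the intersection of finitely many closed hyperplanes. (Take coordinates in the finite dimensional Hausdorff quotient.)

### 1.2. Sections of a dense convex set

(1.2.1) **Lemma** (Yamabe [9], Singer [8])

*Let $C\subset Z$ be a convex set whose closure $E$ is a flat, and let $F$ be a closed flat of finite codimension. Then $C\cap F$ is dense in $E\cap F$.*

*Proof:*

Suppose first that $F$ is a closed hyperplane $\{\ell=r\}$. If $\ell$ is constant on $E$, then $F$ contains $E$ or misses it, and there is nothing to prove.

Otherwise, let $O$ be a convex open neighborhood of a point $z\in E\cap F$. Some line of $E$ through $z$ crosses $F$, so both open sets $O\cap\{\ell<r\}$ and $O\cap\{\ell>r\}$ meet $E$. Each therefore contains a point of $C$. The segment joining these two points lies in $C\cap O$ and meets $F$. This proves the lemma for a hyperplane.

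The convex set $C\cap F$ now has closure $E\cap F$, which is again a flat or is empty. The argument can thus be repeated for each of the hyperplanes given by (1.1.7). ∎

### 1.3. Conditions for inf-dif-stability

(1.3.1) **Theorem** (Joly and Laurent [5, (1.7.7)])

*Assume that:*

*(a) for some $x_0\in X$, the functional $\varphi(x_0,\cdot)$ is quasi-continuous;*

*(b) $\{0\}$ and $\operatorname{dom}(h)$ are united;*

*(c) $h(0)$ is finite.*

*Then $h$ has a subgradient at $0$, and $(P)$ is inf-dif-stable.*

*Proof:*

Subtracting a constant from $\varphi$, we may take $h(0)=0$. Since $h\leqslant\varphi(x_0,\cdot)$, continuity of the latter at one point of its relative interior gives:

*(a′) there are a closed flat $L$ of finite codimension, a non-empty set $\Omega\subset L$ open in $L$, and a real number $m$, such that $h<m$ on $\Omega$.*

In $Z=U\times R$, consider the convex cone

$$C=\{\lambda[u,t]\mid \lambda>0,\ h(u)<t\}.$$

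Because $h(0)=0$, it contains $[0,1]$ but not the origin. Suppose that $h$ has no subgradient at $0$.

1° *Every continuous linear functional $\ell$ which is non-negative on $C$ vanishes on $C$.*

Write $\ell[u,t]=st-(u,v)$ with $v\in V$. Then $s=\ell[0,1]\geqslant0$. If $s>0$, we have $(u,v/s)\leqslant t$ whenever $h(u)<t$, so $v/s$ is a subgradient at $0$. Hence $s=0$, and $(u,v)\leqslant0$ on $\operatorname{dom}(h)$. By (1.1.5), $(u,v)=0$ on $\operatorname{dom}(h)$, so $\ell=0$ on $C$.

2° *The closure $E$ of $C$ is a linear subspace.*

It is a closed convex cone, so we need only check that $z\in E$ implies $-z\in E$. If not, (1.1.6) gives $\ell\geqslant0$ on $E$ with $\ell(z)>0$. But by 1° and continuity, $\ell$ vanishes on $E$.

3° *The cone $C$ contains two opposite points.*

By (a′), the set $A=\Omega\times\{m\}$ is contained in $C$. By 2°, $-A$ is contained in $E$. Moreover $-A$ is a non-empty open subset of $F=(-L)\times\{-m\}$, which is a closed flat of finite codimension in $Z$. By Lemma (1.2.1), $-A$ contains a point $z$ of $C$, and then $-z\in A\subset C$.

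The midpoint of $z$ and $-z$ is the origin, which does not belong to $C$. This contradiction proves (1.1.2) for some $v_0\in V$. ∎

(1.3.2) REMARKS

(i) Condition (a) was used only to obtain (a′). The theorem therefore holds with (a′) in its place.

(ii) Finite codimension enters only in 3°, and it cannot be dropped from (a′). Let $\varphi(x,u)=h(u)$ be a discontinuous linear functional on an infinite dimensional normed space. Then (b) and (c) hold and $h$ is bounded on the flat $\{0\}$, but $h$ has no subgradient.

(iii) Conditions (a′) and (b) already imply $h(0)<+\infty$, so (c) can be replaced by $h(0)>-\infty$. To see this, consider the cone $\{\lambda u\mid\lambda>0,\ u\in\operatorname{dom}(h)\}$ in $U$. It has property 1° by (1.1.5). Steps 2° and 3°, with $A=\Omega$ and $F=-L$, show that it contains $0$. Hence $0\in\operatorname{dom}(h)$.

## APPLICATIONS

The two cases below are known. They show how (a′) is checked in practice.

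### 2.1. Finite dimensional perturbations

(2.1.1) **Proposition** ([5, (1.7.9)])

*If $U$ is finite dimensional, $h(0)$ is finite and $0$ lies in the relative interior of $\operatorname{dom}(h)$, then $(P)$ is inf-dif-stable.*

*Proof:*

A single point is a closed flat of finite codimension, so (a′) holds with $L=\Omega=\{0\}$. If $u\in\operatorname{dom}(h)$, then $-\varepsilon u\in\operatorname{dom}(h)$ for small $\varepsilon>0$. This gives (1.1.5), which is the only form in which (b) was used. ∎

The continuity of convex functionals in finite dimension is not needed here.

### 2.2. Horizontal perturbations

Take $X=U$ and $\varphi(x,u)=a(x)+b(x-u)$, where $a$ and $b$ are proper convex functionals. These are the perturbations by translation of R. T. Rockafellar [7].

(2.2.1) **Proposition** ([5, (2.1.6)])

*If $b$ is quasi-continuous, $\operatorname{dom}(a)$ and $\operatorname{dom}(b)$ are united, and $\inf(a+b)$ is finite, then $(P)$ is inf-dif-stable.*

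*Proof:*

Fix $x_0\in\operatorname{dom}(a)$. The functional $b$ is bounded above on a non-empty open subset $\Omega_0$ of a closed flat of finite codimension. Since $h(x_0-w)\leqslant a(x_0)+b(w)$, condition (a′) holds with $\Omega=x_0-\Omega_0$.

We check (1.1.5) as in [5]. We have $\operatorname{dom}(h)=\operatorname{dom}(a)-\operatorname{dom}(b)$. If $v\neq0$ is non-positive on this set, then

$$c=\sup_{x\in\operatorname{dom}(a)}(x,v)\leqslant\inf_{w\in\operatorname{dom}(b)}(w,v),$$

and $c$ is finite. The hyperplane $\{u\mid (u,v)=c\}$ separates the two domains, so it contains both. Hence $v$ vanishes on $\operatorname{dom}(h)$, and the proof of Theorem (1.3.1) applies. ∎

## REFERENCES

1. J. M. BORWEIN and A. S. LEWIS, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Programming, **57** (1992), 15-48.
2. R. I. BOŢ and E. R. CSETNEK, *Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements*, Optimization, **61** (2012), 35-65.
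3. F. DEUTSCH, *Simultaneous interpolation and approximation in topological linear spaces*, SIAM J. Appl. Math., **14** (1966), 1180-1190.
4. N. DINH, M. A. GOBERNA, M. A. LÓPEZ and M. VOLLE, *Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality*, arXiv:2106.09299 (2021).
5. J. L. JOLY and P. J. LAURENT, *Stability and duality in convex minimization problems*, Rev. Française Informat. Recherche Opérationnelle, **5**, R-2 (1971), 3-42.
6. M. MOUSSAOUI and M. VOLLE, *Quasicontinuity and united functions in convex duality theory*, Comm. Appl. Nonlinear Anal., **4** (1997), 73-89.
7. R. T. ROCKAFELLAR, *Duality and stability in extremum problems involving convex functions*, Pac. J. Math., **21** (1967), 167-187.
8. I. SINGER, *Remarque sur un théorème d'approximation de H. Yamabe*, Atti Accad. Naz. Lincei Rend., **26** (1959), 33-34.
9. H. YAMABE, *On an extension of the Helly's theorem*, Osaka Math. J., **2** (1950), 15-17.
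10. C. ZĂLINESCU, *Convex Analysis in General Vector Spaces*, World Scientific (2002).
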